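# The Exact Worst-Case Estimation Error of Lipschitz Spectral Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine, up to constants, how far a spectral learning algorithm trained on $n$ examples can be from its population version. The error is the root mean square $L^2$ distance, in the worst case over bounded kernels and distributions with bounded outputs. The regularization parameter $\lambda$ is below a constant and satisfies $n\lambda\ge36\log n$. Over all filters with Lipschitz constant $O(\lambda^{-\mu})$, $\mu\geq 2$, and qualification at least $\nu$, the largest error has order
$$\min\{1,\ (n\lambda^{2\mu-3})^{-\nu/(2\nu+3)},\ \lambda^{-\mu}n^{-1/2}\}.$$
We also find the exact order for individual filters. Let $\lambda\asymp n^{-a}$ with $0<a<1$. The error is of order $(n\lambda)^{-1/2}$ for the Tikhonov, Landweber and bounded semiiterative regularization methods. It is larger by $\log\log n$ for the continuous spectral cut-off, and by $\log n$ for an explicit decreasing filter. The factor $\log n$ is the largest possible when a filter and its slope are bounded by fixed multiples of those of the Tikhonov filter.

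## 1. Introduction

Spectral algorithms learn by applying a filter $g$, a bounded approximation of $1/\sigma$, to the kernel matrix. De Vito, Rosasco and Verri (2006) explained their success through stability: if the filter is Lipschitz, the solution computed from a sample stays close to the one computed from the population. Their Theorem 6 bounds the distance between the two by $C\lambda^{-\mu}n^{-1/2}$ when the Lipschitz constant is of order $\lambda^{-\mu}$. It assumes no regularity of the regression function.

In this paper we find how far that theorem can be improved. For the whole class of filters, the exponent $\mu$ cannot be lowered in a bound of that form. Nevertheless, in the range of $\lambda$ we consider, the error vanishes uniformly exactly when $n\lambda^{2\mu-3}\to\infty$, whereas the original bound asks for $n\lambda^{2\mu}\to\infty$. We then show that size and slope do not determine the stability of a filter. Filters obeying the same bounds as the Tikhonov filter can have a worst-case standard deviation that is larger by an unbounded factor, and we compute the largest such factor.

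Later work mostly studied the excess risk. Bauer et al. (2007) dispensed with the Lipschitz condition by assuming a source condition; see also Lin et al. (2020) and, for accelerated methods, Pagliana and Rosasco (2019). Those bounds contain the approximation error, which is not uniformly small in our setting. For the Tikhonov filter, estimation bounds of order $(n\lambda)^{-1/2}$ go back at least to Smale and Zhou (2007). Li et al. (2024) and Cheng (2026) give precise risk formulas for analytic filters under further assumptions on the distribution. Baquet and Van Bever (2026) verify a weighted operator Lipschitz condition for the Landweber and Showalter filters. To our knowledge, matching bounds on the estimation error were not available for Lipschitz filters or for general semiiterative methods.

Our tools come from perturbation theory. Aleksandrov and Peller (2011) give logarithmic operator norm bounds for Lipschitz functions and a sharp double logarithm for $|t|$. Kim et al. (2026) use Schur factorizations to decouple random matrices in the analysis of spectral filters, and our upper bounds use the same device. Operator norm lower bounds concern an adversarial perturbation, while sampling produces an average of independent rank one terms, applied to a single vector. Our main construction, Theorem 11, shows that sampling can nevertheless realize the Schur multiplier norm of the divided differences of the filter.

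The paper is organized as follows. Section 2 fixes the setting. Section 3 introduces the filters and states the results. Section 4 collects the facts on divided differences that we need, and Section 5 contains the proofs.

## 2. Sample and Population Solutions in Reproducing Kernel Hilbert Spaces

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $K(x,x)\le1$. Let $\mathbf z=(x_i,y_i)_{i\le n}$ be an i.i.d. sample from a distribution $\rho$ with $|y|\le1$. Put
$$T=\mathbb E[K_x\otimes K_x],\quad b=\mathbb E[yK_x],\quad T_{\mathbf x}=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\quad b_{\mathbf z}=\frac1n\sum_iy_iK_{x_i}.$$
Then $\operatorname{tr}T\le1$, and the $L^2(\rho_X)$ norm of $f\in\mathcal H$ is $\|f\|_\rho=\|T^{1/2}f\|_{\mathcal H}$.

A continuous function $g$ on $[0,1]$ defines the population and sample solutions
$$f^g=g(T)b,\qquad f^g_{\mathbf z}=g(T_{\mathbf x})b_{\mathbf z}.$$
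We study the worst-case estimation error
$$\Delta_n(g)=\sup_{K,\rho}\big(\mathbb E\|f^g_{\mathbf z}-f^g\|_\rho^2\big)^{1/2},$$
which is a seminorm in $g$. Throughout we assume
$$n\ge2,\qquad 0<\lambda\le\tfrac14,\qquad n\lambda\ge36\log n, \tag{1}$$
and we write $\delta=(n\lambda)^{-1/2}$. Constants, including those in $\lesssim$ and $\asymp$, never depend on $n$, $\lambda$, $K$ or $\rho$.

## 3. Lipschitz Filters and Their Stability

We use the conditions of De Vito et al. (2006, Definition 1), with one common constant.

**Definition 1 (Lipschitz Filters)** *Fix $A\ge2$, $\nu>0$ and $\mu\ge2$. The class $\mathcal F_\lambda(A,\nu,\mu)$ consists of the functions $g$ on $[0,1]$ such that*
$$|\sigma g(\sigma)|\le A,\qquad |g(\sigma)|\le A/\lambda, \tag{2}$$
$$|1-\sigma g(\sigma)|\,\sigma^\nu\le A\lambda^\nu, \tag{3}$$
$$\operatorname{Lip}(g)\le A\lambda^{-\mu}. \tag{4}$$

Nothing is lost by taking $\mu\ge2$. For a large constant $C$ and small $\lambda$, (3) gives $g(C\lambda)-g(2C\lambda)\gtrsim1/\lambda$, so $\operatorname{Lip}(g)\gtrsim\lambda^{-2}$.

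We also consider Lipschitz functions satisfying the stronger conditions
$$|g(\sigma)|\le\frac A{\sigma+\lambda},\qquad |g'(\sigma)|\le\frac A{(\sigma+\lambda)^2}\quad\text{a.e.} \tag{5}$$
The Tikhonov filter satisfies them with equality and constant $1$.

### 3.1 Some Examples of Filters

**Classical filters.** By this name we mean the following.

- Iterated Tikhonov regularization of fixed order $k\geq 1$, with $g(\sigma)=\sum_{i=1}^k\lambda^{i-1}(\sigma+\lambda)^{-i}$.
- Landweber iteration, with $g(\sigma)=\sum_{i=0}^{t-1}(1-\sigma)^i$ and $\lambda=1/t$.
- Semiiterative methods, where $g$ is any polynomial of degree less than $t$ satisfying (2) and (3) with $\lambda=t^{-2}$. These include the $\nu$-method (Engl et al., 1996).

**Continuous cut-off.** This is $g(\sigma)=1/\max\{\sigma,\lambda\}$. It satisfies (2)–(4) with constant $1$ for all $\nu>0$ and $\mu\ge2$, and it satisfies (5) with $A=4$.

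**Cantor filter.** For a sequence $\omega$ of signs $\pm1$, put
$$x_\omega=\sum_{k\ge1}\omega_k16^{-k},\qquad \Theta(x_\omega)=\sum_{k\ge1}(-1)^k\omega_k16^{-k}. \tag{6}$$
Set $\Theta(x)=0$ for $|x|\ge1/4$ and interpolate affinely on the remaining intervals. Looking at the first index where two sequences differ gives
$$\operatorname{Lip}(\Theta)\le\frac{1+1/15}{1-1/15}=\frac87.$$
The Cantor filter is $g(\sigma)=\lambda^{-1}G(\sigma/\lambda)$, where
$$G(u)=\frac{1-e^{-u}}u+\frac18\Theta(u-1).$$
It is decreasing, since the first term is decreasing with slope below $-1/5$ on $[3/4,5/4]$. It satisfies (5) with an absolute constant. It has infinite qualification, since $1-uG(u)=e^{-u}$ for $u\ge5/4$.

### 3.2 Matching Finite Sample Bounds

**Theorem 2 (Worst Filter)** *Under (1), with constants depending only on $A$, $\nu$ and $\mu$,*
$$\sup_{g\in\mathcal F_\lambda(A,\nu,\mu)}\Delta_n(g)\asymp\min\Big\{1,\ \big(n\lambda^{2\mu-3}\big)^{-\frac\nu{2\nu+3}},\ \frac1{\lambda^\mu\sqrt n}\Big\}. \tag{7}$$

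**Theorem 3 (Individual Filters)** *Assume (1) and $\lambda\le\lambda_0$. Here $\lambda_0>0$ and the implicit constants depend only on $A$, $\nu$ and the order $k$, where these occur.*

1. *Every classical filter satisfies $\Delta_n(g)\asymp1/\sqrt{n\lambda}$.*
2. *The continuous cut-off satisfies*
$$\Delta_n(g)\asymp\frac{\log\big(e+\min\{1/\lambda,\ \log(n\lambda)\}\big)}{\sqrt{n\lambda}}.$$
3. *Every filter obeying (5) satisfies*
$$\Delta_n(g)\lesssim\frac{\log\big(e+\min\{1/\lambda,\ n\lambda\}\big)}{\sqrt{n\lambda}},$$
*and the Cantor filter satisfies the reverse inequality.*

*The lower bounds remain true with $\mathbb Ef^g_{\mathbf z}$ in place of $f^g$. All these statements also hold in the norm of $\mathcal H$, with the right-hand sides divided by $\sqrt\lambda$.*

The proofs are in Section 5. As an illustration take $\lambda\asymp n^{-1/2}$, where the bound $\lambda^{-\mu}n^{-1/2}$ diverges.

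| Filter | Order of $\Delta_n$ |
|---|---|
| Classical | $n^{-1/4}$ |
| Continuous cut-off | $n^{-1/4}\log\log n$ |
| Cantor | $n^{-1/4}\log n$ |
| Worst in $\mathcal F_\lambda(A,\nu,2)$ | $n^{-\nu/(4\nu+6)}$ |

**Corollary 4 (Stability)**

1. *Along a sequence $\lambda_n$ satisfying (1), the left side of (7) tends to zero if and only if $n\lambda_n^{2\mu-3}\to\infty$.*
2. *No bound $\Delta_n(g)\le C\lambda^{-\theta}n^{-1/2}$ with $\theta<\mu$ holds on $\mathcal F_\lambda(A,\nu,\mu)$ for all $n,\lambda$ satisfying (1).*
3. *Let $\mathbf z'$ be obtained from $\mathbf z$ by resampling one example. For the Cantor filter, under the assumptions of Theorem 3,*
$$\sup_{K,\rho}\big(\mathbb E\|f^g_{\mathbf z}-f^g_{\mathbf z'}\|^2_{\mathcal H}\big)^{1/2}\gtrsim\frac{\log(e+\min\{1/\lambda,n\lambda\})}{n\lambda}.$$

These are worst-case statements. The extremal distributions depend on $n$ and $\lambda$, and so does the extremal filter in Theorem 2. The results concern stability and do not change the known excess risk rates under a source condition.

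All our examples use the linear kernel and a finitely supported distribution. If $\mathcal H$ is required to be dense in $L^2(\rho_X)$, replace $K$ on the support by $(1-\epsilon)K+\epsilon\mathbf 1_{x=x'}$. The errors are continuous in $\epsilon$.

## 4. Filters, a Schur Multiplier Perspective

Write $F^{[1]}(u,w)=(F(u)-F(w))/(u-w)$ for $u\ne w$. If $B$ and $B'$ are self-adjoint and $Be=\sigma e$, then
$$(F(B')-F(B))e=F^{[1]}(B',\sigma)(B'-B)e, \tag{8}$$
whatever value is given to $F^{[1]}(\sigma,\sigma)$. Summing squares over an eigenbasis of $B$ gives the Birman–Solomyak inequality
$$\|F(B')-F(B)\|_{\rm HS}\le\operatorname{Lip}(F)\|B'-B\|_{\rm HS}. \tag{9}$$
De Vito et al. (2006) quote this inequality in the operator norm, where it fails (Kato, 1973). Their rate survives if one uses (9). To go further we need a finer norm.

For a real function $k$ of two variables, let
$$\|k\|_\gamma=\inf\Big\{\sup_s\|\alpha(s)\|\,\sup_\sigma\|\beta(\sigma)\|:\ k(s,\sigma)=\langle\alpha(s),\beta(\sigma)\rangle\Big\},$$
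where $\alpha$ and $\beta$ take values in a Hilbert space. This norm is submultiplicative under pointwise products, and it does not increase under substitutions in either variable. By Grothendieck's theorem (Pisier, 2001, Theorem 5.1), it equals the supremum of $\|M\circ U\|$ over finite submatrices $M$ of $k$ and contractions $U$. Here $\circ$ is the entrywise product.

Point evaluations are uniformly bounded on the Sobolev space $H^1(J)$ if $J$ is an interval of length at least $1$. Hence, when the first variable ranges over $J$,
$$\|k\|_\gamma\lesssim\sup_\sigma\|k(\cdot,\sigma)\|_{H^1(J)}. \tag{10}$$

The following estimates are known. The second is the multiplier form of inequality (1.2) of Aleksandrov and Peller (2011).

**Lemma 5**

1. *If $F\in C^2(\mathbb R)$ is bounded, then $\|F^{[1]}\|_\gamma\lesssim(\|F\|_\infty\|F''\|_\infty)^{1/2}$, with diagonal values $F'$.*
2. *If $F$ is Lipschitz and the second variable ranges over $d$ points, then $\|F^{[1]}\|_\gamma\lesssim\operatorname{Lip}(F)\log(ed)$, with diagonal values $0$.*
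3. *On $[-R,R]^2$ we have $\|\tanh((u+w)/2)\|_\gamma\le4\log(1+2R)$.*

**Proof** For the first claim, rescale so that $|F|,|F''|\le1$. Then $|F'|\le2$, and both $|F^{[1]}|$ and $|\partial_uF^{[1]}|$ are at most $C/(1+|u-w|)$. Apply (10).

For the second, we use the theorem of Caspers et al. (2014). For self-adjoint $B$ and $1<p<\infty$, the Schatten norms satisfy
$$\|[F(B),X]\|_p\le C\frac{p^2}{p-1}\operatorname{Lip}(F)\|[B,X]\|_p.$$
Take distinct row points $u_i$, distinct column points $w_j$ and a contraction $U$. Setting the entries with $u_i=w_j$ to zero gives a matrix $U^\circ$ of norm at most $2$ and rank at most $d$. Let $B=\operatorname{diag}(u)\oplus\operatorname{diag}(w)$. Let the only nonzero block of $X$ be the upper right one, with entries $U^\circ_{ij}/(u_i-w_j)$ and $0/0=0$. For $p=2+\log d$ we obtain
$$\|F^{[1]}\circ U\|\lesssim p\,d^{1/p}\operatorname{Lip}(F)\lesssim\log(ed)\operatorname{Lip}(F).$$

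The third claim is Theorem 4.2 of Aleksandrov and Peller (2011), after the substitution $w\mapsto-w$. ■

We next exhibit large divided differences. The first example is the familiar triangular truncation argument (compare Davies, 1988). The second uses an alternating martingale transform; a link between such transforms and Lipschitz functions of operators appears in Caspers et al. (2014). We use both only as tools.

**Lemma 6** *Let $m\ge1$. In each case below there are distinct $a_1,\dots,a_d\in[1/2,2]$, a real contraction $U$ and a unit vector $v$ with the following properties. The function $G$ is $C^2$, with $|G''|\le2$, at distance less than $r$ from each $a_j$. The matrix $M_{ij}=G^{[1]}(a_i,a_j)$, with diagonal $G'(a_j)$, satisfies the stated bound.*

1. *For $G(u)=1/\max\{u,1\}$: $d=2m$, $r=2^{-m}$ and $|(M\circ U)v|\ge c\log m-C$.*
2. *For the function $G$ of the Cantor filter: $d=2^m$, $r=16^{-m-1}/2$ and $|(M\circ U)v|\ge cm-C$.*

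**Proof** *First case.* For $1\le i,j\le m$, take $a_i=1+2^{-i}$ and $a_{m+j}=1-2^{-j}$. Then
$$M_{i,m+j}=-\frac1{a_i(1+2^{i-j})}.$$
Put $U_{i,m+j}=1/(\pi(j-i))$ for $i\ne j$, and let all other entries vanish. Hilbert's inequality gives $\|U\|\le1$.

Let $v$ equal $m^{-1/2}$ on the last $m$ coordinates and zero elsewhere. Pair the first $m$ coordinates of $(M\circ U)v$ with $(-a_i/\sqrt m)_{i\le m}$, a vector of norm at most $3/2$. The result is
$$\frac1{\pi m}\sum_{k=1}^{m-1}\frac{m-k}k\cdot\frac{2^k-1}{2^k+1}\ \ge\ \frac{\log m-1}{3\pi}.$$

*Second case.* For $\omega\in\{\pm1\}^m$, define $x_\omega$ by the finite sum in (6), and put $a_\omega=1+x_\omega$. The point $x_\omega$ is the midpoint of a gap of the Cantor set, of half-length $\frac{14}{15}16^{-m-1}$. The endpoints of this gap have opposite digits after position $m$. Hence $\Theta(x_\omega)$ is also given by the finite sum in (6).

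Let $\eta_l=(\omega_l-\omega'_l)/2$, so that $\|\eta_l\|_\gamma\le1$. If $\omega$ and $\omega'$ first differ at position $k$, then
$$\Theta^{[1]}(x_\omega,x_{\omega'})-(-1)^k=\frac{\sum_{l>k}\big((-1)^l-(-1)^k\big)\eta_k\eta_l16^{k-l}}{1+\sum_{l>k}\eta_k\eta_l16^{k-l}}.$$
By the Neumann series, the right side has $\gamma$-norm at most $(2/15)/(14/15)=1/7$. The indicator that the first difference is at $k$ equals $\eta_k^2\prod_{l<k}(1+\omega_l\omega'_l)/2$, which has norm at most $1$.

Let $M^0$ have entries $(-1)^k$ off the diagonal and zero on it. The diagonal of $\Theta^{[1]}$ has norm at most $8/7$, and the smooth part of $G$ is controlled by (10). Therefore
$$\|8M-M^0\|_\gamma\le m/7+C. \tag{11}$$

Let $\xi$ be uniform on $\{\pm1\}^m$, write $\xi^I=\prod_{l\in I}\xi_l$, and put
$$P(\xi)=\sum_{I\ne\emptyset}(-1)^{\min I}\xi^I=\sum_{k=1}^m(-1)^k\xi_k\prod_{l>k}(1+\xi_l).$$
The last negative coordinate of $\xi$ is $j$ with probability $2^{-(m-j+1)}$. On that event,
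$$|P|=2^{m-j}\big(1+\tfrac12-\tfrac14+\cdots\big)\ge2^{m-j},$$
where the sum has $m-j+1$ terms. Thus $\mathbb E|P|\ge m/2$.

Define $U_{\omega\omega'}=\mathbb E[\operatorname{sign}(P(\xi))\,\xi^{\{l:\,\omega_l\ne\omega_l'\}}]$. The Walsh basis diagonalizes $U$, with eigenvalues $\operatorname{sign}P(\xi)$, so $\|U\|\le1$. Every row of $M^0\circ U$ sums to $\mathbb E|P|$. For the constant unit vector $v$, (11) now gives $8|(M\circ U)v|\ge m/2-m/7-C$. ■

## 5. Error Estimates and Proofs of the Main Results

We first bound the error from above by a multiplier norm. We then build distributions that attain such norms, and finally combine the two estimates.

### 5.1 Upper Estimates

Fix $K$ and $\rho$, and put $D=T_{\mathbf x}-T$. Let $\sigma_j$ be the positive eigenvalues of $T$, with orthonormal eigenvectors $e_j$. Bessel's inequality in $L^2(\rho)$ gives
$$b=\sum_j\sqrt{\sigma_j}\,v_je_j,\qquad\sum_jv_j^2\le1. \tag{12}$$
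The same representation holds for $b_{\mathbf z}$ and $T_{\mathbf x}$. By independence, for every fixed $w\in\mathcal H$,
$$\mathbb E\|b_{\mathbf z}-b\|^2\le\frac1n,\qquad\mathbb E\|D\|_{\rm HS}^2\le\frac1n,\qquad\mathbb E\|Dw\|^2\le\frac{\langle(T-T^2)w,w\rangle}n. \tag{13}$$
To a filter $g$ we associate the function $\psi(\sigma)=(\sigma+\lambda)g(\sigma)$ and the seminorm
$$S(g)=\big(\mathbb E\|(T_{\mathbf x}+\lambda)^{1/2}(f^g_{\mathbf z}-f^g)\|_{\mathcal H}^2\big)^{1/2}.$$

**Lemma 7** *We have $S(g)\le2\|\psi\|_\infty$ and*
$$\mathbb E\|f^g_{\mathbf z}-f^g\|_{\mathcal H}^2\le S(g)^2/\lambda,\qquad\mathbb E\|f^g_{\mathbf z}-f^g\|_\rho^2\le2S(g)^2+\delta^2\|\psi\|_\infty^2.$$

**Proof** The first claim follows by treating $f^g_{\mathbf z}$ and $f^g$ separately, using (12) and $\mathbb ET_{\mathbf x}=T$. The second is immediate.

For the third we use Tropp (2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum\mathbb EX_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+L/3$,
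$$\mathbb P\Big[\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$
We may assume $T\ne0$. Take $t=1/2$, $L=\delta^2$ and
$$X_i=\tfrac1n(T+\lambda)^{-1/2}(T-K_{x_i}\otimes K_{x_i})(T+\lambda)^{-1/2},\qquad V=\delta^2\big(T(T+\lambda)^{-1}+e_1\otimes e_1\big).$$
Compress these operators to the span of $e_1,\dots,e_J$ and let $J$ increase. Since $\delta^2\le\|V\|\le2\delta^2$ and $\operatorname{tr}V\le2\delta^2/\lambda$, we get $T+\lambda\preceq2(T_{\mathbf x}+\lambda)$ outside an event of probability at most $8\lambda^{-1}e^{-n\lambda/18}\le1/n$.

On that event use $\|f^g_{\mathbf z}-f^g\|_\rho\le2\sup_\sigma\sqrt\sigma|g(\sigma)|\le\|\psi\|_\infty/\sqrt\lambda$. ■

**Theorem 8 (Upper Estimate)** *On $[0,1]\times\{\sigma_j\}$ let*
$$k(s,\sigma)=\sqrt{s+\lambda}\;\psi^{[1]}(s,\sigma)\,\sqrt{1-\sigma}\;\frac\sigma{\sigma+\lambda},$$
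*with arbitrary values where $s=\sigma$. Then $S(g)\le2\delta\|\psi\|_\infty+n^{-1/2}\|k\|_\gamma$.*

**Proof** Write
$$f^g_{\mathbf z}-f^g=g(T_{\mathbf x})(b_{\mathbf z}-b)+(g(T_{\mathbf x})-g(T))b. \tag{14}$$
By (13), the first term contributes at most $\delta\|\psi\|_\infty$.

In the second term we may assume, by continuity, that the sum (12) is finite. We may also omit an eigenvalue $\sigma_j=1$, since then $De_j=0$ almost surely by (13). Put
$$\tilde k(s,\sigma)=\sqrt{s+\lambda}\,g^{[1]}(s,\sigma)\,\sigma\sqrt{1-\sigma}.$$
We have $(\sigma+\lambda)g^{[1]}(s,\sigma)=\psi^{[1]}(s,\sigma)-g(s)$, and we use this identity to define the diagonal values of $g^{[1]}$. It gives $\|\tilde k\|_\gamma\le\|k\|_\gamma+\|\psi\|_\infty/\sqrt\lambda$.

Choose a factorization $\tilde k(s,\sigma)=\sum_l\alpha_l(s)\beta_l(\sigma)$ with $\sum_l\alpha_l(s)^2\le1$. It does not depend on the sample. By (8),
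$$(T_{\mathbf x}+\lambda)^{1/2}(g(T_{\mathbf x})-g(T))b=\sum_l\alpha_l(T_{\mathbf x})Dw_l,\qquad w_l=\sum_j\frac{v_j\beta_l(\sigma_j)}{\sqrt{\sigma_j(1-\sigma_j)}}\,e_j.$$
By Cauchy–Schwarz on each of the finitely many eigenspaces of $T_{\mathbf x}$, the squared norm is at most $\sum_l\|Dw_l\|^2$. By (13), this has expectation at most
$$\frac1n\sum_{j,l}v_j^2\beta_l(\sigma_j)^2\le\frac1n\sup_j\|\beta(\sigma_j)\|^2.$$
Take the infimum over factorizations. ■

The weights in $k$ suggest the substitution
$$\sigma+\lambda=(1+\lambda)\sin^2\theta,\qquad\Big|\frac{d\sigma}{d\theta}\Big|=2\sqrt{(\sigma+\lambda)(1-\sigma)}. \tag{15}$$
Every continuous, even, $\pi$-periodic function $\Psi$ defines a filter through $\psi(\sigma)=\Psi(\theta)$. Conversely, a filter defines such a $\Psi$ once $\psi$ is extended to $[-\lambda,0]$. Unless stated otherwise, we extend it by the constant $\psi(0)$.

**Lemma 9** *Let $g$ correspond to $\Psi$, with $|\Psi|\le a$.*

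1. *If $\Psi\in C^2$, then $S(g)\lesssim\delta a+(a\|\Psi''\|_\infty/n)^{1/2}$.*
2. *If $\operatorname{Lip}(\Psi)\le q\sqrt n$, then $S(g)\lesssim\delta a+q\log(e/\lambda)$.*
3. *If $\operatorname{Lip}(\Psi)\le q\sqrt n$ and $0<q\le a$, then $S(g)\lesssim\delta a+q\log(ea/q)$.*

**Proof** Let $\varphi,\theta\in(0,\pi/2]$ correspond to $s\ne\sigma$. Since $s-\sigma=(1+\lambda)\sin(\varphi-\theta)\sin(\varphi+\theta)$,
$$\begin{aligned}2\sqrt{s+\lambda}\,\psi^{[1]}(s,\sigma)\sqrt{1-\sigma}&=(\Psi(\varphi)-\Psi(\theta))\big(\csc(\varphi-\theta)+\csc(\varphi+\theta)\big)\\&=\Psi^{[1]}(\varphi,\theta)+\Psi^{[1]}(\varphi,-\theta)-\Psi^{[1]}(\varphi,\pi-\theta)\\&\quad+(\Psi(\varphi)-\Psi(\theta))\,W(\varphi,\theta).\end{aligned} \tag{16}$$
Here $W$ is what remains of the cosecants after their three poles are subtracted. It is smooth on $[0,\pi/2]^2$, so $\|W\|_\gamma\lesssim1$ by (10). The first claim now follows from Lemma 5(1) and Theorem 8.

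For the second claim, note that at most $\lambda^{-2}$ eigenvalues exceed $\lambda^2$. On these columns, (16) and Lemma 5(2) give $\|k\|_\gamma\lesssim a+q\sqrt n\log(e/\lambda)$. On the other columns, with diagonal values zero, (16) gives $|k(s,\sigma)|\lesssim q\sqrt n\,\sigma/\lambda$. Their $\gamma$-norm is at most the largest Euclidean norm of a row. This is $O(q\sqrt n)$, because $\sum_{\sigma_j\le\lambda^2}\sigma_j^2\le\lambda^2$. Apply Theorem 8.

For the third claim, put $\ell=q\sqrt n$. Let $\Psi_j$ be the convolution of $\Psi$ with an even smooth mollifier of width $h_j=2^{-j}a/\ell$. Then
$$\|\Psi-\Psi_j\|_\infty\lesssim2^{-j}a,\qquad\|\Psi_j''\|_\infty\lesssim\ell/h_j.$$
With $J=\lceil\log_2(a/q)\rceil$, decompose
$$\Psi=\Psi_0+\sum_{j=1}^J(\Psi_j-\Psi_{j-1})+(\Psi-\Psi_J).$$
By the first claim, the smooth piece of index $j$ contributes $O(\delta2^{-j}a+q)$. By Lemma 7, the last piece contributes $O(q)$. ■

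### 5.2 Lower Estimates

We now take the linear kernel on the unit ball of $\mathbb R^d$, so that $\mathcal H=\mathbb R^d$, with standard basis $e_i$. Write
$$\operatorname{sd}(g)=\big(\mathbb E\|f^g_{\mathbf z}-\mathbb Ef^g_{\mathbf z}\|_\rho^2\big)^{1/2}.$$
This is a lower bound for $\Delta_n(g)$.

**Lemma 10** *Let $g$ satisfy (3), put $C_0=(2A)^{1/\nu}$, and assume $2C_0\lambda\le1$. There is a distribution with $\|T\|\le4C_0\lambda$ and $\operatorname{sd}(g)\gtrsim\delta$.*

**Proof** Let $d=\lfloor1/(2C_0\lambda)\rfloor$ and $p=1/d$, so that $2C_0\lambda\le p\le4C_0\lambda$. Take $x$ uniform on the basis vectors, and let $y$ be an independent fair sign. Then $\mathbb Ef^g_{\mathbf z}=0$.

If $e_1$ is observed $N\ge1$ times, the conditional second moment of $f^g_{\mathbf z}(e_1)$ is $(sg(s))^2/N$, where $s=N/n$. By Chebyshev's inequality, $np/2\le N\le3np/2$ with probability at least $1/2$. In that case $sg(s)\ge1/2$ by (3). By symmetry, $\operatorname{sd}(g)^2\ge1/(12np)$. ■

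**Theorem 11 (Realization by Sampling)** *Let $g(\sigma)=\lambda^{-1}G(\sigma/\lambda)$, where $|G|\le A$ and $\operatorname{Lip}(G)\le A$ on $[0,\infty)$. Let $a_1,\dots,a_d\in[1/2,2]$ be distinct and let $0<r\le1/2$. Suppose that $G$ is $C^2$, with $|G''|\le A$, at distance less than $r$ from each $a_j$. Let $M_{ij}=G^{[1]}(a_i,a_j)$, with diagonal $G'(a_j)$. Assume*
$$d\lambda\le1/5,\qquad d/r\le\sqrt{n\lambda}. \tag{17}$$
*Then, for every real contraction $U$ and unit vector $v$, there is a distribution with $T=\lambda\operatorname{diag}(a)$ and*
$$\operatorname{sd}(g)\ge\big(c\,|(M\circ U)v|-CA\big)\,\delta,$$
*where $c,C>0$ are absolute constants.*

**Proof** *The distribution.* Let $U_i$ be the $i$-th row of $U$, written as a column. Place mass $1/2$ at $x^0=\sqrt\lambda\,v/2$, with label $1$. Place mass $\lambda/4$ at each of the $2d$ points
$$x_i^\pm=(e_i\pm U_i)/2,$$
with label $0$. Together these atoms contribute $\frac\lambda8(vv^\top+I+U^\top U)\preceq\frac{3\lambda}8I$ to $T$.

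The difference $R$ between $\lambda\operatorname{diag}(a)$ and this contribution is positive, with trace at most $2d\lambda$. At each vector of an orthonormal eigenbasis of $R$, place a mass equal to its eigenvalue, with label $0$. The mass used so far is at most $1/2+5d\lambda/2\le1$. Put the rest at the origin, with label $0$.

Now $T=\lambda\operatorname{diag}(a)$, $b=x^0/2$ and $b_{\mathbf z}=\hat p\,x^0$, where $\hat p$ is the observed frequency of the label $1$.

*Linearization.* Let $M_j(u)=G^{[1]}(u,a_j)$, with $M_j(a_j)=G'(a_j)$. We have $|M_j'|\le A/2$ within distance $r$ of $a_j$, and $|M_j'|\le2A/r$ almost everywhere else. So $\operatorname{Lip}(M_j)\le2A/r$. By (8) and (14),
$$f^g_{\mathbf z}-f^g=(\hat p-\tfrac12)g(T_{\mathbf x})x^0+\frac1{4\lambda^{3/2}}\sum_jv_jM_j(T_{\mathbf x}/\lambda)De_j.$$
Replacing $M_j(T_{\mathbf x}/\lambda)$ by $M_j(T/\lambda)$ turns the last term into the centered vector
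$$Z=\frac{(M\circ D)v}{4\lambda^{3/2}}.$$
By (9) and $\sum_j|v_j||De_j|\le\|D\|_{\rm HS}$, the remainder $Q=f^g_{\mathbf z}-f^g-Z$ satisfies
$$|Q|\le\frac{A|\hat p-1/2|}{2\sqrt\lambda}+\frac{A\|D\|_{\rm HS}^2}{2r\lambda^{5/2}}.$$
The matrix $xx^\top-T$ has Hilbert–Schmidt norm at most $2$, and the second moment of that norm is at most $\operatorname{tr}T\le2d\lambda$. Expanding the fourth moment of an independent sum gives
$$\mathbb E\|D\|_{\rm HS}^4\le3(2d\lambda/n)^2+8d\lambda/n^3\le20(d\lambda/n)^2.$$
Therefore, by (17),
$$(\mathbb E|Q|^2)^{1/2}\lesssim A\delta+\frac{Ad\,\delta^2}{r\sqrt\lambda}\lesssim\frac{A\delta}{\sqrt\lambda}. \tag{18}$$

*The linear term.* Let $\zeta(x)=(M\circ xx^\top)v$, so that $\mathbb E|Z|^2=\mathbb E|\zeta-\mathbb E\zeta|^2/(16n\lambda^3)$. Keeping only the atoms $x_i^\pm$ gives
$$\mathbb E|\zeta-\mathbb E\zeta|^2\ge\frac\lambda8\sum_i|\zeta(x_i^+)-\zeta(x_i^-)|^2.$$
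Moreover,
$$2\big(\zeta(x_i^+)-\zeta(x_i^-)\big)=\big((M\circ U)v\big)_i\,e_i+v_i\,(M_{ji}U_{ij})_{j\le d}.$$
The last vector has norm at most $A|v_i|$. The triangle inequality in $\mathbb R^{d\times d}$ then yields
$$(\mathbb E|Z|^2)^{1/2}\ge\frac{|(M\circ U)v|-A}{16\sqrt2}\cdot\frac\delta{\sqrt\lambda}. \tag{19}$$
Finally, $f^g_{\mathbf z}-\mathbb Ef^g_{\mathbf z}=Z+(Q-\mathbb EQ)$ and $T\succeq\lambda I/2$. The claim follows from (18) and (19). ■

### 5.3 Proofs of the Finite Sample Bounds

**Proof** [Theorem 3] *Upper bounds.* In every case $\|\psi\|_\infty\lesssim1$, so by Lemma 7 it suffices to bound $S(g)$.

Under (5) we have $|\psi'|\le2A/(\sigma+\lambda)$. By (15), $\operatorname{Lip}(\Psi)\le4A/\sqrt\lambda$. Parts 2 and 3 of Lemma 9, with $a=4A$ and $q=4A\delta$, prove the upper bound in claim 3.

For a semiiterative method, extend $\psi$ as a polynomial. Chebyshev's bound on the growth of polynomials gives, on $[-\lambda,1]$,
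$$|\psi|\le2A\cosh\big(t\operatorname{arcosh}(1+2\lambda)\big)\le2A\cosh2.$$
Thus $\Psi$ is a bounded trigonometric polynomial of degree at most $2t$. Bernstein's inequality gives $\|\Psi''\|_\infty\lesssim t^2=1/\lambda$, and Lemma 9(1) gives $S(g)\lesssim\delta$.

For Landweber iteration we also extend $\psi$ as a polynomial:
$$\psi(\sigma)=1-(1-\sigma)^t+\int_0^1(1-\tau\sigma)^{t-1}d\tau,\qquad t\ge4.$$
Differentiating and using $1-x\le e^{-x}$ gives $|\psi|\lesssim1$ and $|\psi'|+(\sigma+\lambda)|\psi''|\lesssim t$ on $[-\lambda,1]$. Since
$$\Psi''=4(\sigma+\lambda)(1-\sigma)\psi''+2(1+\lambda)\cos(2\theta)\,\psi',$$
Lemma 9(1) again gives $S(g)\lesssim\delta$.

For the remaining filters put $\xi(\sigma)=(\sigma-\lambda)/(\sigma+\lambda)\in[-1,1]$. Then $\xi^{[1]}(s,\sigma)=2\lambda/((s+\lambda)(\sigma+\lambda))$. If $\psi=\Phi\circ\xi$, Theorem 8 therefore gives
$$S(g)\le2\delta\big(\|\Phi\|_\infty+\|\Phi^{[1]}\|_\gamma\big), \tag{20}$$
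with norms taken on $[-1,1]$. For iterated Tikhonov regularization $\Phi$ is a fixed polynomial, so $S(g)\lesssim\delta$ by (10).

For the continuous cut-off, $\Phi(\xi)=2/(1+|\xi|)$. Replace it by $\tilde\Phi(\xi)=2/(1+\sqrt{\xi^2+\delta^2})$. By Lemma 7 this changes $S$ by at most $4\delta$. With $\xi=\delta\sinh u$ and $\xi'=\delta\sinh w$,
$$\tilde\Phi^{[1]}(\xi,\xi')=-\frac{2\tanh((u+w)/2)}{(1+\delta\cosh u)(1+\delta\cosh w)},\qquad|u|,|w|\le\operatorname{arsinh}(1/\delta).$$
Lemma 5(3) and (20) give $S(g)\lesssim\delta\log(e+\log(n\lambda))$. The bound $S(g)\lesssim\delta\log(e/\lambda)$ also holds, because this filter satisfies (5).

*Lower bounds.* For small enough $\lambda_0$, Lemma 10 gives a lower bound $c\delta$ for each named filter. This settles claim 1. It also settles claims 2 and 3 whenever their logarithmic factors are below any fixed constant.

Otherwise, apply Theorem 11 to the data of Lemma 6, with the largest $m$ allowed by (17).

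- For the cut-off, (17) reads $10m\lambda\le1$ and $m2^{m+1}\le\sqrt{n\lambda}$. So $m\gtrsim\min\{1/\lambda,\log(n\lambda)\}$, and $\operatorname{sd}(g)\ge(c\log m-C)\delta$.
- For the Cantor filter, it reads $5\cdot2^m\lambda\le1$ and $32^{m+1}\le\sqrt{n\lambda}$. So $m\gtrsim\log\min\{1/\lambda,n\lambda\}$, and $\operatorname{sd}(g)\ge(cm-C)\delta$.

All these distributions have $\|T\|\lesssim\lambda$. Hence $\|f\|_{\mathcal H}\gtrsim\|f\|_\rho/\sqrt\lambda$, which gives the lower bounds in $\mathcal H$. ■

**Proof** [Theorem 2] Put $\varepsilon=(n\lambda^{2\mu-3})^{-1/2}$, and note that $\varepsilon\ge\delta$. The middle term of (7) is $\varepsilon^{2\nu/(2\nu+3)}$.

*Upper bound.* Lemma 7 and (2) give $\Delta_n(g)\lesssim1$. Equations (9), (13) and (14) give $\Delta_n(g)\lesssim\lambda^{-\mu}n^{-1/2}$. It remains to prove the middle bound when $\varepsilon\le1$.

Let $g_*$ be the iterated Tikhonov filter of order $\lceil\nu\rceil$. By (20), $S(g_*)\lesssim\delta$. Put $z=1+\sigma/\lambda$ and $\psi=(\sigma+\lambda)(g-g_*)$. Conditions (2)–(4) imply
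$$|\psi|\lesssim z^{-\nu},\qquad|\psi'|\lesssim\lambda^{1-\mu}z.$$
Split $\psi$ into the finitely many nonzero pieces $\psi_j=(1-|\log_2z-j|)_+\,\psi$, $j\ge0$. By (15), the $j$-th piece has $|\Psi|\le a_j$ and $\operatorname{Lip}(\Psi)\le q_j\sqrt n$, where
$$a_j=C2^{-j\nu},\qquad q_j=C\varepsilon2^{3j/2}.$$
Let $j_*\ge0$ be the real number at which these two expressions agree. Use Lemma 9(3) for $j\le j_*$ and the first claim of Lemma 7 for $j>j_*$. This gives
$$S(g)\lesssim\delta+\sum_{j\le j_*}q_j(1+j_*-j)+\sum_{j>j_*}a_j\lesssim\delta+2^{-\nu j_*}\lesssim\varepsilon^{2\nu/(2\nu+3)}.$$
Lemma 7 transfers this bound to $\Delta_n(g)$.

*Lower bound.* For $\sigma\in[\lambda,1/4]$ put
$$a(\sigma)=\min\{(\lambda/\sigma)^\nu,\ \sigma^{3/2}\lambda^{-\mu}n^{-1/2}\}.$$
The two expressions cross at $\lambda\varepsilon^{-2/(2\nu+3)}$. Choose $\sigma$ to be the point of $[\lambda,1/4]$ closest to this value. Then $a=a(\sigma)$ equals $1$, $\varepsilon^{2\nu/(2\nu+3)}$ or $\lambda^{-\mu}n^{-1/2}/8$. In each case it is at least one eighth of the right side of (7).

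Let $w=\frac12\sqrt{\sigma/n}$, which is at most $\sigma/2$, and define
$$h(s)=2^{-\nu-1}\,\frac a\sigma\Big(1-\frac{|s-\sigma|}w\Big)_+.$$
The definition of $a$ gives
$$|sh(s)|\le1,\qquad|h|\le1/\lambda,\qquad s^{1+\nu}|h(s)|\le\lambda^\nu,\qquad\operatorname{Lip}(h)\le\lambda^{-\mu}.$$
If $g_0$ is the continuous cut-off, both $g_0+h$ and $g_0-h$ therefore belong to $\mathcal F_\lambda(2,\nu,\mu)$.

Take the linear kernel on $[0,1]$. Give $(x,y)=(\sqrt\sigma,1)$ mass $1/2$, give $(1,0)$ mass $\sigma/2$, and put the rest at $(0,0)$. Then $T=\sigma$, $b=\sqrt\sigma/2$ and
$$\mathbb ED^2=\frac{\sigma(1-\sigma)}{2n}\ge\frac32w^2,\qquad\mathbb ED^4\lesssim\frac{\sigma^2}{n^2}+\frac\sigma{n^3}\lesssim w^4.$$
By the Paley–Zygmund inequality, $|D|\ge w$ with probability at least an absolute constant. On this event $f^h_{\mathbf z}=0$, whereas $\|f^h\|_\rho=2^{-\nu-2}a$. Hence
$$\Delta_n(g_0+h)+\Delta_n(g_0-h)\ge2\Delta_n(h)\gtrsim a.\qquad■$$

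**Proof** [Corollary 4] The last term of (7) is at least $\varepsilon$, so the minimum tends to zero exactly when $\varepsilon$ does. This proves the first claim.

For fixed $\lambda$ and large $n$, the minimum in (7) is its last term, because $\nu/(2\nu+3)<1/2$. Letting $\lambda\to0$ afterwards proves the second claim.

The third follows from Theorem 3 and the Efron–Stein inequality
$$\mathbb E\|f^g_{\mathbf z}-\mathbb Ef^g_{\mathbf z}\|_{\mathcal H}^2\le\frac n2\,\mathbb E\|f^g_{\mathbf z}-f^g_{\mathbf z'}\|_{\mathcal H}^2.\qquad■$$

## 6. Conclusions

In the range (1), we have found the exact order of stability that a Lipschitz condition guarantees for a spectral algorithm. For small $\lambda$, the classical methods, including accelerated ones, attain the smallest order that any filter with positive qualification can have. When $\lambda\asymp n^{-a}$ with $0<a<1$, the corner of the continuous cut-off costs a factor $\log\log n$, and the worst filter satisfying (5) costs $\log n$. Both factors appear in the standard deviation of the estimator, so no deterministic recentering removes them. We have not treated the range $1\le n\lambda<36\log n$, or the worst case for a prescribed kernel.
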